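# The Worst-Case Size of the Continuous Updating Score Test with Many Instruments and Reflection Invariant Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleibergen's score test is a standard tool for identification-robust inference. Boot and Ligtenberg (2023) argue that it is conservative in the linear IV model with symmetric errors and proportionally many instruments, provided that no leverage exceeds 0.9. We show that no positive leverage bound has this consequence, and we determine how large the distortion can be. We use their assumptions, plus one Lindeberg-type condition that only our upper bounds need. For every leverage bound below 2/11, the worst-case null rejection probabilities are exactly those of $\frac{7+\sqrt{41}}{2}\chi^2(p)$, so a nominal 5% test of one coefficient has asymptotic size 44.9%. The size is below one if and only if the leverage bound is below 1/2. These worst cases range over all degrees of heteroskedasticity and first stage strength. The upper bounds rest on a finite-sample variance inequality that also holds in nonlinear GMM with independent, reflection invariant moments.

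*Keywords*: asymptotic size, continuous updating, leverage, many instruments, score test.
*JEL codes*: C12, C26.

## 1 Introduction

The K statistic of Kleibergen (2005) standardizes the score of the continuous updating objective function of Hansen, Heaton and Yaron (1996). Its chi-squared approximation is uniformly valid over suitable parameter spaces when the number of moments $k$ is fixed (Andrews and Guggenberger, 2017). It remains valid under many weak moments when $k$ grows slowly relative to the sample size $n$ (Newey and Windmeijer, 2009).

Less is known when $k$ is proportional to $n$. For the homoskedastic version of the statistic, Bekker and Kleibergen (2003) obtain tight bounds under normality, with the worst case at complete lack of identification. Hansen, Hausman and Newey (2008) give a many-instrument correction. The closest work on the heteroskedasticity-robust version is Boot and Ligtenberg (2023), henceforth BL. They assume that the moments are reflection invariant, as in Efron (1969), and compute the variance of the score over random sign changes. Their Lemma 1 states that the part of this variance that the K statistic ignores is negative definite when all leverages are at most 0.9. They conclude that the test is conservative.

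In this paper, we ask how far a guarantee based on leverage can go. We find that the lemma is false, and that no smaller positive constant repairs it. In a design that meets all of BL's assumptions, the 5% test rejects a true hypothesis with limiting probability 32.9%.

We then study the worst case among designs whose leverages are asymptotically at most $\bar h$. We use BL's assumptions and one additional Lindeberg-type condition.

- For $\bar h<2/11$, the smallest valid critical value is exactly $(7+\sqrt{41})/2\approx6.70$ times the chi-squared value. The factor does not shrink as $\bar h\to0$.
- For every $\bar h<1/2$, the factor lies between $(1-2\bar h)^{-1}+3$ and $(1-2\bar h)^{-1}+7$.
- For $\bar h\geq1/2$, no finite critical value is valid.

Between 2/11 and 1/2 we obtain close bounds, but not the exact factor.

The extremal designs have two-point errors, pronounced heteroskedasticity and a strong first stage. Only the last feature is essential for over-rejection. Heteroskedastic normal errors can also produce a factor arbitrarily close to 6.70. Identically distributed errors can produce an arbitrarily large factor if leverages near one are allowed. When the first stage signal is $o(n)$, on the other hand, the test controls size under our assumptions without the bound of 0.9. Our results do not concern BL's Anderson–Rubin test or their variance-corrected score test.

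**Structure.** Section 2 gives the variance inequality, the examples and the size results. Section 3 evaluates the bounds, and Section 4 concludes. Proofs are in Appendix A.

**Notation.** We write $D_v$ for the diagonal matrix formed from a vector $v$, $\dot A$ for $A$ with its diagonal set to zero, and $\odot$ for the entrywise product. The vector of ones is $\iota$ and the unit vectors are $e_i$. The norm $\|\cdot\|$ is Euclidean for vectors and three-way arrays and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The vector $r$ has independent Rademacher entries. A sum $\sum^*$ runs over ordered triples of distinct indices. The constant $C$ may change from line to line.

## 2 The score test under invariant moment conditions

Let $g_i\in\mathbb R^k$ be the moment function of observation $i$ and let $J_i=-\partial g_i/\partial\beta'$, both evaluated at the true $\beta_0\in\mathbb R^p$. Suppose that $A=\sum_i g_ig_i'$ is invertible. Define

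$$
\hat D=\sum_i J_i\Big(1-g_i'A^{-1}\sum_jg_j\Big),\qquad S=\hat D'A^{-1}\sum_jg_j,\qquad \hat\Omega=\hat D'A^{-1}\hat D .
$$

With the uncentered weighting matrix used by BL, the score statistic is $K=S'\hat\Omega^{-1}S$. We set it to zero if $\hat\Omega$ is singular. The leverages are $h_i=g_i'A^{-1}g_i$, which BL denote by $P_{ii}$. We put $q_i=1-h_i$ and $s_i=1-2h_i$.

### 2.1 A variance inequality

Let $\mathcal J$ record each $g_i$ up to its sign, and define

$$
\Omega=n^{-1}\mathrm E[SS'\mid\mathcal J],\qquad \Omega^L=n^{-1}\mathrm E[\hat\Omega\mid\mathcal J].
$$

In the linear IV model, $\Omega-\Omega^L$ is BL's matrix $\Omega^H$. For $s\in(0,1]$ and $y\geq0$, let

$$
\psi(s,y)=\max_{t\in\mathbb R}\frac{(t+1+s)^2+ys}{t^2+s}. \tag{1}
$$

This is the larger root of $x^2-(3+y+s+1/s)x+y=0$. In particular,

$$
\rho_0:=\psi(1,2)=\frac{7+\sqrt{41}}2,\qquad \frac1s+3\leq\psi(s,2s)\leq\psi(s,3)\leq\frac1s+7 .
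$$

**Theorem 1.** *Suppose that the $(g_i,J_i)$ are independent, that each $g_i$ is distributed as $-g_i$, and that the $J_i$ have finite second moments given $\mathcal J$.*

*(a) On the event $\max_ih_i\leq2/11$, we have $\Omega\preceq\rho_0\,\Omega^L$.*

*(b) On the event $\max_ih_i\leq\bar h<1/2$, we have $\Omega\preceq\psi(1-2\bar h,3)\,\Omega^L$.*

*Proof.* See Appendix A.2. ∎

Neither constant depends on $n$, $k$ or the Jacobians. Theorem 2 below implies that $\rho_0$ cannot be lowered, even if 2/11 is replaced by a smaller positive number.

### 2.2 Assumptions and examples in linear IV

Consider the model $y_i=x_i'\beta_0+\varepsilon_i$, $x_i=\Pi'z_i+\eta_i$, so that $g_i=z_i\varepsilon_i$ and $J_i=z_ix_i'$. Write $\bar Z=Z\Pi$ and $V=Z(Z'D_\varepsilon^2Z)^{-1}Z'$. Here $\mathcal J$ consists of $Z$ and the $|\varepsilon_i|$.

**Assumption 1.** *Given $Z$: (a) the $(\varepsilon_i,\eta_i')$ are independent with mean zero, covariance eigenvalues in $[1/C,C]$ and fourth moments at most $C$; (b) each $\varepsilon_i$ is symmetric; (c) $\eta_i=\varepsilon_ia_i+u_i$, with $a_i$ nonrandom and $u_i$ independent of $\varepsilon_i$.*

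**Assumption 2.** *We have $k/n\to\lambda\in(0,1)$, and the following hold almost surely.*

*(a) For large $n$, $\|\bar Z\|_F^2\leq Cn$, $\max_ih_i\leq1-1/C$, and the eigenvalues of $Z'Z/n$ and $Z'D_\varepsilon^2Z/n$ lie in $[1/C,C]$.*

*(b) The largest row norms of $\bar Z$ and $D_\varepsilon V\bar Z$ are $o(\sqrt n)$.*

*(c) The largest row norm of $D_\varepsilon VD_h\bar Z$ is $o(\sqrt n)$.*

Apart from 2(c), these are the conditions of BL's Theorem 2. We add 2(c) because the linear part of the score involves $D_h\bar Z$ as well as $\bar Z$. It only shrinks the class of models, so our lower bounds also apply to BL's class.

To see how over-rejection can arise, write $f=V\varepsilon$, so that $S=\sum_ix_i(f_i-\varepsilon_if_i^2)$. The score responds to a small change in $f_i$ with weight $1-2\varepsilon_if_i$, whose conditional mean is $1-2h_i$. The estimator $\hat\Omega$ uses the weight $1-\varepsilon_if_i$, whose conditional mean is $1-h_i$. First stage contributions of opposite sign can cancel under the second set of weights without canceling under the first.

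Our first two examples use this effect. There is one regressor and there are $N$ independent, identically distributed groups. Each group has its own instrument, with values $\zeta_i$ inside the group and zero elsewhere. Two further instruments $w_i=(w_{i1},w_{i2})'$ are common to all groups. A group is composed as follows.

| Observations | Own instrument | Common instruments | Standard deviation of $\varepsilon_i$ |
|---|---|---|---|
| A core, specified below | $\zeta_i$ | $(w_{i1},0)$ | $1$ |
| One precise observation | $0$ | $(1,1)$ | $\tau$ |
| One noisy observation | $0$ | $(0,1)$ | $1/\tau$ |

The first stage is $x_i=w_{i1}-(1+\theta)w_{i2}+u_i$ with $u_i\sim N(0,\sigma^2)$. All errors are mutually independent. Other sample sizes are reached by adding observations with $z_i=0$, which leaves $K$ unchanged.

**Example 1 (Matched pairs).** Each $\varepsilon_i$ is a scaled Rademacher variable. Fix $h_0\in(0,1/2]$, put $s_0=1-2h_0$, and take a positive integer $L\geq s_0/h_0$. The core contains two observations with $\zeta_i=\sqrt{h_0}$, one with $w_{i1}=1$ and one with $w_{i1}=-1$. It also contains $L$ observations with $\zeta_i=\sqrt{s_0/L}$ and $w_{i1}=0$, which we omit if $s_0=0$.

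**Example 2 (Normal errors).** Each $\varepsilon_i$ is normal. The core contains an even number $m\geq4$ of observations with $\zeta_i=1$. Half of them have $w_{i1}=1$ and half have $w_{i1}=-1$.

**Example 3 (Identically distributed errors).** This design has Rademacher errors and no common instruments. Each of $N$ independent groups has $2m$ observations. For $\kappa\in(0,1)$, let $\xi=m^{-1/2}(\sqrt{1-\kappa}\,\iota_m',\sqrt\kappa\,\iota_m')'$. The $m$ instruments of a group form an orthonormal basis of the range of

$$
\operatorname{diag}(I_m-\iota_m\iota_m'/m,\;0)+\xi\xi' .
$$

The first stage is $x_i=\xi_i+u_i$, with $u_i$ as above.

### 2.3 Asymptotic size

Let $\mathcal M(\bar h)$ contain all sequences of models that satisfy Assumptions 1 and 2, for some $C$ and $\lambda$, and have $\limsup_n\max_ih_i\leq\bar h$ almost surely. For a critical value $c>0$, define

$$
\operatorname{Size}(\bar h,c)=\sup_{\mathcal M(\bar h)}\ \limsup_{n\to\infty}\ \mathrm P(K>c),\qquad \bar F(x)=\mathrm P(\chi^2(p)>x).
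$$

**Theorem 2.** *Fix $p\geq1$ and $c>0$, and put $\bar s=1-2\bar h$.*

*(a) If $0<\bar h<2/11$, then $\operatorname{Size}(\bar h,c)=\bar F(c/\rho_0)$.*

*(b) If $0<\bar h<1/2$, then*

$$
\bar F\Big(\frac c{\max\{\rho_0,\psi(\bar s,2\bar s)\}}\Big)\leq\operatorname{Size}(\bar h,c)\leq\bar F\Big(\frac c{\psi(\bar s,3)}\Big)<1 .
$$

*(c) If $\bar h\geq1/2$, then $\operatorname{Size}(\bar h,c)=1$.*

*Proof.* See Appendix A.5. ∎

The lower bounds are approached in Example 1 as $\tau$ and $\sigma$ tend to zero. Fixed values already give a large distortion.

**Proposition 1.** *Take Example 1 with $h_0=1/2$, $\theta=1$, $\tau=1/10$ and $\sigma=1/3$. Assumptions 1 and 2 hold, $k/n\to1/4$ and $\max_ih_i\to1/2$. Moreover, $\Omega/\Omega^L\to\varrho\approx4.03$ and $K\to_d\varrho\,\chi^2(1)$.*

*Proof.* See Appendix A.6. ∎

For large $N$, this design meets the hypotheses of BL's Lemma 1 and has $\Omega^H>0$. The step that fails in their proof treats matrices of the form $aa'bb'+bb'aa'$ as positive semidefinite. Such a matrix is indefinite unless $a$ and $b$ are parallel or orthogonal.

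### 2.4 Extension: other error distributions and weak first stages

**Proposition 2.** *Fix $c>0$.*

*(a) The supremum of $\lim_n\mathrm P(K>c)$ over the designs in Example 2 is at least $\mathrm P(\rho_0\chi^2(1)>c)$.*

*(b) The designs in Example 3 satisfy Assumptions 1 and 2, and the supremum of $\lim_n\mathrm P(K>c)$ over them is one.*

*(c) Under Assumptions 1 and 2, if $\|\bar Z\|_F^2=o(n)$ almost surely, then $\limsup_n\mathrm P(K>c)\leq\bar F(c)$.*

*Proof.* See Appendix A.6. ∎

Example 2 violates Assumption 2(a), so we prove part (a) directly. Part (b) uses leverages close to one. Part (c) rests on the valid portion of BL's argument, which is that the first stage errors contribute negatively to $\Omega^H$.

## 3 Numerical results

Table 1 evaluates the formulas in Theorem 2. The entries are not simulated.

**Table 1: Asymptotic size of the nominal 5% test for $p=1$.**

| $\bar h$ | below 2/11 | 0.25 | 0.40 | 0.45 | 0.49 | 0.50 or more |
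|---|---|---|---|---|---|---|
| Lower bound | 44.9% | 44.9% | 50.3% | 59.1% | 78.8% | 100% |
| Upper bound | 44.9% | 49.2% | 55.3% | 62.3% | 79.3% | 100% |

For $\bar h<2/11$, size control requires a critical value of 25.74 in place of 3.84. BL's simulations use a first stage coefficient of order $n^{-1/2}$. The under-rejection that they report is therefore in line with Proposition 2(c).

## 4 Conclusion

Under reflection invariance, the tail of the Anderson–Rubin statistic is at most a universal multiple of the chi-squared tail (Pinelis, 1994). The score statistic has no such protection. In the class that we study, a fixed critical value can control its size if and only if the leverage bound is below one half. Even arbitrarily small leverages require the factor $(7+\sqrt{41})/2$. A many-instrument variance correction therefore matters for validity as well as for power. The exact size for $2/11\leq\bar h<1/2$ remains open.

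## Appendix A Proofs

### A.1 Expansion in the signs

The idea of writing the score as a cubic polynomial in signs is due to BL. We derive the form that we need.

Let $P$ be a fixed $n\times n$ orthogonal projection with diagonal entries $h_i$ and columns $\pi_i$, and let $M=I-P$. Let $\Gamma=P\Gamma$ and $\Delta=P\Delta$ be fixed $n\times n$ matrices. Write $\gamma_i$ for column $i$ of $\Gamma$ and $\gamma_{il}$ for entry $l$ of $\gamma_i$. Define

$$
d=\Gamma D_rMr+\Delta Mr,\qquad d_0=\Gamma q,\qquad v_i=\gamma_{ii}=\pi_i'\gamma_i,\qquad b_i=h_i\|\gamma_i\|^2\geq v_i^2 .
$$

Entry $i$ of $D_rMr$ is $q_i-\sum_{j\neq i}P_{ij}r_ir_j$. Hence

$$
d=d_0+\Delta Mr-\sum_{i<j}P_{ij}(\gamma_i+\gamma_j)r_ir_j .
$$

Multiply by $r'$ and collect the terms with a repeated index, using $\sum_{j\neq i}P_{ij}\gamma_{ij}=q_iv_i$. This gives

$$
r'd=\ell'r+r'\Delta Mr-{\sum}^*P_{ij}\gamma_{il}r_ir_jr_l,\qquad \ell=d_0-Pv-D_sv . \tag{A.1}
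$$

Let $A_3$ be the variance of the cubic term and put $A_2=\sum_{i<j}P_{ij}^2\|\gamma_i+\gamma_j\|^2$. Since $M\Delta=0$, both $\Delta M$ and its square have trace zero. Thus $r'\Delta Mr$ has mean zero and variance at most $\|\Delta M\|_F^2$. By orthogonality of distinct monomials,

$$
\begin{aligned}
\mathrm E\|d\|^2&=\|d_0\|^2+A_2+\|\Delta M\|_F^2,\\
\mathrm E(r'd)^2&=\|\ell\|^2+A_3+\operatorname{var}(r'\Delta Mr).
\end{aligned}\tag{A.2}
$$

Because $\sum_{j\neq i}P_{ij}^2=h_iq_i$, we have $A_2\leq2\sum_iq_ib_i$ and

$$
A_2=\sum_is_ib_i+H,\qquad H=\sum_{i,j}P_{ij}^2\gamma_i'\gamma_j=\Big\|\sum_i\pi_i\otimes\pi_i\otimes\gamma_i\Big\|^2 . \tag{A.3}
$$

**Lemma 1.** *We have $A_3\leq3A_2$ and*

$$
A_3\leq\sum_i(2-8h_i+10h_i^2)b_i+4H+8\Big(H\sum_ih_i^2b_i\Big)^{1/2}.
$$

*Proof.* Up to sign, the coefficient of $r_ir_jr_l$ is a sum of three terms of the form $P_{ij}(\gamma_{il}+\gamma_{jl})$, one for each pair in $\{i,j,l\}$. The Cauchy–Schwarz inequality gives $A_3\leq3A_2$.

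For the second bound, let $W_{ijl}=P_{ij}\gamma_{il}+P_{il}\gamma_{ij}$. The same coefficient equals $W_{ijl}+W_{jil}+W_{lij}$, so

$$
A_3=\tfrac12{\sum}^*W_{ijl}^2+{\sum}^*W_{ijl}W_{jil}.
$$

Adding the terms with $j=l\neq i$ to the first sum gives

$$
\tfrac12{\sum}^*W_{ijl}^2\leq\sum_i\big[h_iq_i(\|\gamma_i\|^2-v_i^2)+q_i^2v_i^2\big]=\sum_i(q_ib_i+q_is_iv_i^2).
$$

Put $c_i=h_i\gamma_i+v_i\pi_i$. Then $W_{iil}=W_{ili}=c_{il}$, $W_{iii}=2h_iv_i$, and $\|c_i\|^2=h_ib_i+3h_iv_i^2\leq4h_ib_i$. By inclusion and exclusion,

$$
{\sum}^*W_{ijl}W_{jil}=\sum_{i,j,l}W_{ijl}W_{jil}-\sum_i\|c_i\|^2-2\sum_{i,j}c_{ij}W_{jii}+8\sum_ih_i^2v_i^2 .
$$

The array $W$ is unchanged when $P$ acts on its second or third index. Let $\bar W=\sum_i\pi_i\otimes(\pi_i\otimes\gamma_i+\gamma_i\otimes\pi_i)$ be the result of applying $P$ to its first index. By (A.3), $\|\bar W\|\leq2\sqrt H$. Moving $P$ between the two factors gives

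$$
\sum_{i,j,l}W_{ijl}W_{jil}=\sum_{i,j,l}\bar W_{ijl}\bar W_{jil}\leq4H .
$$

Since $Pc_i=c_i$, we likewise have $\sum_{i,j}c_{ij}W_{jii}=\langle\bar W,\sum_ic_i\otimes\pi_i\otimes\pi_i\rangle$. The second array in this inner product has squared norm

$$
\sum_{i,j}P_{ij}^2c_i'c_j\leq\sum_ih_i\|c_i\|^2\leq4\sum_ih_i^2b_i .
$$

Collecting terms,

$$
A_3\leq\sum_i\big[s_ib_i+(1-6h_i+10h_i^2)v_i^2\big]+4H+8\Big(H\sum_ih_i^2b_i\Big)^{1/2}.
$$

The polynomial $1-6h+10h^2$ is positive, so we may replace $v_i^2$ by $b_i$. ∎

### A.2 Proof of Theorem 1

**Reduction to signs.** Write $g_i=r_i\bar g_i$, where $r_i$ is the sign of the first nonzero entry of $g_i$, or an independent fair sign if $g_i=0$. By symmetry, $r_i$ is Rademacher and independent of $\bar g_i$. Given $\bar g_i$, draw $J_i^\pm$ from the conditional law of $J_i$ given $(\bar g_i,r_i=\pm1)$, independently of $r$ and across $i$. Replacing $J_i$ by $J_i^{r_i}$ preserves the law of the data.

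Stack the $\bar g_i'$ in $\bar G$, let $P=\bar GA^{-1}\bar G'$, and fix $\alpha\in\mathbb R^p$. Let column $i$ of $\Gamma$ be $\bar GA^{-1}(J_i^++J_i^-)\alpha/2$, and let column $i$ of $\Delta$ be $\bar GA^{-1}(J_i^+-J_i^-)\alpha/2$. The weight on $J_i$ in $\hat D$ is $r_i(Mr)_i$. Therefore $d=\bar GA^{-1}\hat D\alpha$, and

$$
\alpha'S=r'd,\qquad \alpha'\hat\Omega\alpha=\|d\|^2 . \tag{A.4}
$$

By (A.2) and iterated expectations, it suffices to show that

$$
\|\ell\|^2+A_3\leq\rho\,(\|d_0\|^2+A_2) \tag{A.5}
$$

for the claimed constant $\rho>1$. We use the inequality $\|x+y\|^2\leq a\|x\|^2+\frac a{a-1}\|y\|^2$, which holds for $a>1$.

**Part (a).** Let $\rho=\rho_0$, which satisfies $4\rho/(\rho-1)=\rho-2$. From (A.1),

$$
P\ell=d_0-2PD_qv,\qquad M\ell=-MD_qv+MD_hv .
$$

Apply the inequality with $a=\rho$ to the first vector and with $a=\rho-2$ to the second. Then

$$
\|\ell\|^2\leq\rho\|d_0\|^2+\sum_i\Big[(\rho-2)q_i^2+\frac{\rho-2}{\rho-3}h_i^2\Big]b_i .
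$$

The last term in Lemma 1 is at most $(\rho-4)H+\frac{16}{\rho-4}\sum_ih_i^2b_i$. Adding the bounds and using (A.3),

$$
\|\ell\|^2+A_3\leq\rho(\|d_0\|^2+A_2)+\sum_ih_i(C_0h_i-4)b_i,
$$

where

$$
C_0=\rho+8+\frac{\rho-2}{\rho-3}+\frac{16}{\rho-4}<22 .
$$

The last sum is nonpositive when all $h_i\leq2/11$, which proves (A.5).

**Part (b).** Let $\bar s=1-2\bar h$. Since $\bar s\leq s_i\leq1$, we have $\bar s+s_i^2\leq(1+\bar s)s_i$. Together with (A.3), this gives

$$
\|Pv+D_sv\|^2\leq(1+\bar s)\sum_i\Big(1+\frac{s_i^2}{\bar s}\Big)v_i^2\leq\frac{(1+\bar s)^2}{\bar s}A_2 .
$$

By Lemma 1, the left side of (A.5) is at most $\big(\|d_0\|+(1+\bar s)\sqrt{A_2/\bar s}\big)^2+3A_2$. By (1), this is at most $\psi(\bar s,3)(\|d_0\|^2+A_2)$. ∎

### A.3 The limit of the statistic

The next lemma parallels BL's Theorem 2. We give a separate proof, which uses three published results.

1. For multilinear polynomials of bounded degree and unit variance whose largest influence tends to zero, the Kolmogorov distance between their laws under Rademacher and standard normal inputs tends to zero (Mossel, O'Donnell and Oleszkiewicz, 2010). The influence of a variable is the sum of the squared coefficients of the monomials containing it.
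2. Gaussian chaoses of distinct fixed orders with convergent variances are asymptotically independent and normal if all nontrivial contractions of each symmetric kernel with itself tend to zero in norm (Nualart and Peccati, 2005; Peccati and Tudor, 2005).
3. Any function of $r$ satisfies $\operatorname{var}f\leq\frac14\sum_i\mathrm E[f(r)-f(r^{(i)})]^2$, where $r^{(i)}$ has sign $i$ reversed. If $f$ has degree $m$, then $\mathrm Ef^4\leq9^m(\mathrm Ef^2)^2$ (O'Donnell, 2014, Chapters 2 and 9).

**Lemma 2.** *Under Assumptions 1 and 2, the following hold almost surely. For large $n$, the matrices $\Omega$, $\Omega^L$ and $(\Omega^L)^{-1}$ are bounded. Along any subsequence on which $(\Omega,\Omega^L)\to(\Omega_*,\Omega_*^L)$, conditionally on $\mathcal J$,*

$$
S/\sqrt n\to_dN(0,\Omega_*),\qquad \hat\Omega/n\to_p\Omega_*^L .
$$

*Consequently, if $\Omega\preceq(\rho+o(1))\Omega^L$ almost surely, then $\limsup_n\mathrm P(K>c)\leq\bar F(c/\rho)$.*

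*Proof.* Condition on $\mathcal J$ and fix a unit vector $\alpha$. Stack the $u_i'$ in $U$ and put $\xi=(\bar Z+U)\alpha$ and $B=D_{|\varepsilon|}V$. Then $\|B\|^2=\|V\|\leq C$, and (A.4) holds with

$$
P=BD_{|\varepsilon|},\qquad \Gamma=BD_\xi,\qquad \Delta=P\operatorname{diag}(a_i'\alpha).
$$

Assumption 1 implies that $\|\Delta\|\leq C$, $\mathrm E\|u_i\|^4\leq C$ and $\operatorname{var}(u_i'\alpha)\geq1/C$.

**Conditioning on $U$.** We have $\|d_0\|\leq C\|\xi\|$ and $b_i\leq C\xi_i^2$. Hence $\|d_0\|^2$, $\|\ell\|^2$, $A_2$ and $A_3$ are quadratic forms in $\xi$ whose matrices have bounded norm. Each has mean $O(n)$ and variance $O(n)$ over $U$. So $\Omega$ and $\Omega^L$ are bounded, and the two expressions in (A.2) equal $n\alpha'\Omega^L\alpha+o_p(n)$ and $n\alpha'\Omega\alpha+o_p(n)$. Also,

$$
n\alpha'\Omega^L\alpha\geq\mathrm E\|BD_q\xi\|^2\geq C^{-1}\sum_iq_i^2V_{ii}\geq k/C ,
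$$

which bounds $(\Omega^L)^{-1}$.

Since $Pv=BD_h\xi$, we have $\ell=BD_s\xi-D_sv$. The entries of $U\alpha$ and $BD_sU\alpha$ have bounded fourth moments, so their maxima are $O_p(n^{1/4})$. By Assumption 2, we may therefore fix $U$ in a set of probability tending to one on which the approximations to (A.2) hold and

$$
\|\Gamma\|_F^2=O(n),\qquad \|\Gamma\|+\max_i|\ell_i|=o(\sqrt n).
$$

**The score.** For matrices $B_1,B_2,B_3$, let $[B_1,B_2,B_3]=\sum_iB_1e_i\otimes B_2e_i\otimes B_3e_i$. Each unfolding of this array into an $n\times n^2$ matrix has norm at most $\|B_1\|\|B_2\|\|B_3\|$. Up to sign, the array of the cubic term in (A.1) is

$$
[I,\dot P,\dot\Gamma]-[\dot P\odot\dot\Gamma',I,I].
$$

Its unfoldings, and hence those of its symmetrization, have norm at most $4\|\Gamma\|=o(\sqrt n)$. The kernel of the quadratic term has bounded spectral norm.

Consider a symmetric kernel of order two or three with unfolding $Q$. Its influences are at most $C\|Q\|^2$, and its nontrivial contractions have norm $\|QQ'\|_F\leq\|Q\|\|Q\|_F$. Results 1 and 2 thus give $r'd/\sqrt n\to_dN(0,\alpha'\Omega_*\alpha)$, the case of zero variance being immediate. The Cramér–Wold device gives the limit of $S/\sqrt n$.

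**The variance estimator.** Reversing $r_i$ changes $d$ by $-2r_iFe_i$, where $F=\Delta M-\Gamma(D_r\dot P+D_{\dot Pr})$. Result 3 gives

$$
\operatorname{var}\|d\|^2\leq8\,\mathrm E\big[\|F\|^2(\|d\|^2+\|F\|_F^2)\big].
$$

The entries of $\dot Pr$ have fourth moments at most 3. Thus

$$
\mathrm E\|\Gamma D_{\dot Pr}\|^4\leq\mathrm E\|D_{\dot Pr}\Gamma'\Gamma D_{\dot Pr}\|_F^2\leq3\|\Gamma\|^2\|\Gamma\|_F^2=o(n^2),
$$

and so $\mathrm E\|F\|^4=o(n^2)$. Since $d$ has degree two, $\mathrm E\|F\|_F^2\leq2\mathrm E\|d\|^2=O(n)$. Result 3 and Minkowski's inequality then give $\mathrm E(\|d\|^2+\|F\|_F^2)^2=O(n^2)$. By Cauchy–Schwarz, $\operatorname{var}\|d\|^2=o(n^2)$, which proves the limit of $\hat\Omega/n$.

**The size bound.** If $\Omega_*\preceq\rho\Omega_*^L$, the limit of $K$ is stochastically dominated by $\rho\chi^2(p)$. This holds along every convergent subsequence. The reverse Fatou lemma removes the conditioning. ∎

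### A.4 Limits in Examples 1 and 2

For one group, with sums running over its observations, define

$$
R^2=\sum_i\zeta_i^2\varepsilon_i^2,\qquad \nu=\frac{\sum_i\zeta_i\varepsilon_i}{R^2},\qquad \tilde w_i=w_i-\zeta_i\frac{\sum_j\zeta_j\varepsilon_j^2w_j}{R^2},
$$

$$
\delta=\sum_ix_i\zeta_i(1-\zeta_i\varepsilon_i\nu),\qquad \Sigma=\mathrm E\sum_i\varepsilon_i^2\tilde w_i\tilde w_i',
$$

$$
\mu_j=\mathrm E\sum_ix_i\tilde w_i(1-j\zeta_i\varepsilon_i\nu),\qquad j=1,2 .
$$

**Lemma 3.** *In Examples 1 and 2, for any first stage coefficients on $w_i$, we have $S/\sqrt N\to_dN(0,\omega)$ and $\hat\Omega/N\to_p\omega^L$, where*

$$
\omega=\mathrm E\Big(\nu\delta+\mu_2'\Sigma^{-1}\sum_i\tilde w_i\varepsilon_i\Big)^2,\qquad \omega^L=\mathrm E[\delta^2/R^2]+\mu_1'\Sigma^{-1}\mu_1 .
$$

*Proof.* The variables $\tilde w_i$, $\zeta_i\varepsilon_i\nu$ and $R\nu$ are bounded, and $\mathrm ER^{-2}<\infty$. All moments used below therefore exist. Both $\nu\delta$ and $\sum_i\tilde w_i\varepsilon_i$ are odd in $\varepsilon$ and have mean zero.

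The matrix $V$ depends on $Z$ only through its column space, so we may replace $w_i$ by $\tilde w_i$. The weighting matrix then becomes block diagonal. It has an entry $R^2$ for each group and a final block $\hat\Sigma=\sum_{i=1}^n\varepsilon_i^2\tilde w_i\tilde w_i'$. Hence

$$
f_i=\zeta_i\nu+\tilde w_i'\phi,\qquad \phi=\hat\Sigma^{-1}\sum_{i=1}^n\tilde w_i\varepsilon_i=O_p(N^{-1/2}).
$$

Expanding $S=\sum_ix_i(f_i-\varepsilon_if_i^2)$ in $\phi$ gives

$$
S=\sum_{\text{groups}}\nu\delta+N(\mu_2+o_p(1))'\phi+O_p(1).
$$

The classical central limit theorem gives the first claim. The entry of $\hat D$ for a group's own instrument is $\delta-\sum_ix_i\zeta_i\varepsilon_i\tilde w_i'\phi$. The entries for the common instruments are $N(\mu_1+o_p(1))$. The law of large numbers gives the second claim. ∎

Let $\Sigma_0$ and $\mu_{j0}$ be the contributions of the core to the first entries of $\Sigma$ and $\mu_j$. Then

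$$
\Sigma=\begin{pmatrix}\Sigma_0+\tau^2&\tau^2\\ \tau^2&\tau^2+\tau^{-2}\end{pmatrix},\qquad \mu_j=\begin{pmatrix}\mu_{j0}-\theta\\-1-2\theta\end{pmatrix}, \tag{A.6}
$$

so $\Sigma^{-1}=\operatorname{diag}(1/\Sigma_0,0)+O(\tau^2)$. Put $Y=\sum_{\text{core}}\tilde w_{i1}\varepsilon_i$. As $(\sigma,\tau)\to0$,

$$
\frac{\omega}{\omega^L}\to\frac{\mathrm E[\nu\delta+(\mu_{20}-\theta)Y/\Sigma_0]^2}{\mathrm E[\delta^2/R^2]+(\mu_{10}-\theta)^2/\Sigma_0}, \tag{A.7}
$$

provided that the denominator is positive. Here $\delta$ is evaluated at $x_i=w_{i1}$.

### A.5 Proof of Theorem 2

**Upper bounds.** Apply Theorem 1 conditionally on $Z$. Lemma 2 and the continuity of $\psi$ then give the upper bounds in (a) and (b).

**Example 1 belongs to $\mathcal M(h_0)$.** Fix $\sigma,\tau>0$. Assumption 1 holds with $a_i=0$. Multiply the group instruments by $\sqrt N$, which leaves $K$ unchanged. They are orthogonal to the common instruments, both with and without the weights $\varepsilon_i^2$. Thus $Z'Z/N$ and $Z'D_\varepsilon^2Z/N$ each consist of an identity block and a fixed positive definite $2\times2$ block.

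The matrix $V$ is the sum of a block diagonal matrix with blocks $\zeta\zeta'$ and a matrix with entries $O(1/N)$. Its absolute row sums are therefore bounded, and $\max_ih_i\to h_0$. Since $\bar Z$ has bounded entries, Assumption 2 follows.

**Lower bounds for $p=1$.** Let $r_1,r_2$ be the errors of the matched pair, and let $T$ be the sum of the other $L$ core errors divided by $\sqrt L$. Then

$$
R=1,\qquad \tilde w_i=w_i,\qquad Y=r_1-r_2,\qquad \Sigma_0=2,\qquad \mu_{j0}=2-2jh_0 ,
$$

and $\delta=-h_0Y\nu$ at $\sigma=0$. Whenever $Y\neq0$, we have $\nu=\sqrt{s_0}\,T$. Moreover, $\mathrm ET^2=1$ and $\operatorname{var}(T^2)=2(1-1/L)$. Choosing $\theta=\mu_{10}+2h_0t$ turns (A.7) into

$$
\frac{\mathrm E[h_0Y(s_0T^2+1+t)]^2}{2h_0^2(s_0+t^2)}=\frac{(t+1+s_0)^2+2s_0^2(1-1/L)}{t^2+s_0}. \tag{A.8}
$$

By Lemma 3, $K\to_d(\omega/\omega^L)\chi^2(1)$.

For $s_0>0$, the supremum of (A.8) over $t$ and $L$ is $\psi(s_0,2s_0)$. Taking $h_0=\bar h$ gives $\psi(\bar s,2\bar s)$, and letting $h_0\to0$ gives $\rho_0$. For $h_0=1/2$, the ratio is $(t+1)^2/t^2$, which diverges as $t\to0$. This proves all the lower bounds for $p=1$.

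**Lower bounds for $p>1$.** Take $p$ independent copies of the design, with disjoint observations and instruments. In copy $l$, regressor $l$ has the first stage above, and the other regressors are independent $N(0,\sigma^2)$ noise. Both $S$ and $\hat\Omega$ add over the copies, and Lemma 3 applies to every linear combination of the regressors. The limiting matrices are continuous in $\sigma$, and at $\sigma=0$ they equal $\omega I_p$ and $\omega^LI_p$. The same bounds follow. ∎

### A.6 Proofs of Propositions 1 and 2

**Proposition 1.** The assumptions were verified in Appendix A.5. With $h_0=1/2$,

$$
\nu=\frac{r_1+r_2}{\sqrt2},\qquad \delta=\frac{1-r_1r_2}2\cdot\frac{u_1+u_2}{\sqrt2}.
$$

Hence $\nu\delta=0$ and $\mathrm E\delta^2=\sigma^2/2$. By (A.6), $\mu_1=(0,-3)'$, $\mu_2=(-1,-3)'$ and $\det\Sigma=201.02$. Therefore

$$
\omega=\mu_2'\Sigma^{-1}\mu_2=\frac{118.04}{201.02},\qquad \omega^L=\frac1{18}+\frac{18.09}{201.02},\qquad \varrho=\frac\omega{\omega^L}\approx4.03 .
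$$

Lemma 3 gives the limit of $K$. Since $\mathcal J$ is nonrandom, Lemmas 2 and 3 together imply that $\Omega\to\omega/4$ and $\Omega^L\to\omega^L/4$. ∎

**Proposition 2(a).** With sums over the core, let

$$
T_1=\sum_i\varepsilon_i/R,\qquad T_2=\sum_iw_{i1}\varepsilon_i/R,\qquad T_3=\sum_iw_{i1}\varepsilon_i^2/R^2 .
$$

The quantities in (A.7) are

$$
\nu=T_1/R,\qquad \delta=-T_1T_2,\qquad Y=R(T_2-T_1T_3),
$$

$$
\Sigma_0=\mathrm E[R^2(1-T_3^2)],\qquad \mu_{10}-\mu_{20}=\mathrm E[T_1^2-T_1T_2T_3].
$$

As $m\to\infty$, the pair $(T_1,T_2)$ converges to two independent standard normals, $T_3\to_p0$ and $R^2/m\to_p1$. Every fixed moment of these variables and of $m/R^2$ is bounded for large $m$, so the expectations converge.

Choose $\theta=\mu_{10}+t$, and multiply the numerator and denominator of (A.7) by $m$. They converge to $(t+2)^2+2$ and $t^2+1$. The maximum of this ratio over $t$ is $\rho_0$, and Lemma 3 gives the claim. ∎

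**Proposition 2(b).** The leverages are $1-\kappa/m$ in the first half of a group and $\kappa/m$ in the second. After scaling the instruments by $\sqrt N$, we have $Z'Z=Z'D_\varepsilon^2Z=NI$, and $V$ is block diagonal. So the assumptions hold for fixed $m$, $\kappa$ and $\sigma>0$.

Both $S$ and $\hat\Omega$ are sums of independent, identically distributed group terms. Hence $K\to_d\varrho\chi^2(1)$, where $\varrho=\mathrm E(r'd)^2/\mathrm E\|d\|^2$ is computed for one group. This ratio is continuous in $\sigma$. At $\sigma=0$, we have $\Gamma=PD_\xi$ and $\Delta=0$.

Let $\xi^{(1)}$ be $\xi$ with its second half set to zero. As $m\to\infty$, with errors measured in Euclidean norm,

$$
d_0=\kappa\xi+o(1),\qquad v=\xi^{(1)}+o(1),\qquad \ell=\kappa\xi+M\xi^{(1)}+o(1).
$$

Also, $\|M\xi^{(1)}\|^2=\kappa(1-\kappa)$ and $A_3\leq3A_2\leq6\sum_iq_ih_i^2\xi_i^2\to0$. By (A.2), $\varrho\to\kappa/\kappa^2=1/\kappa$. This is arbitrarily large for small $\kappa$. ∎

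**Proposition 2(c).** In the notation of Lemma 2, write $\|\ell\|^2+A_3-\|d_0\|^2-A_2=\xi'\Lambda\xi$, where $\|\Lambda\|\leq C$.

To sign the diagonal of $\Lambda$, take $\xi=e_i$ and $\Delta=0$. Then $d=\gamma_ir_i(Mr)_i$. Since $\gamma_i'Me_i=0$,

$$
\mathrm E(r'd)^2=\|\gamma_i\|^2q_i-2\sum_l\gamma_{il}^2M_{il}^2\leq\|\gamma_i\|^2q_i=\mathrm E\|d\|^2 .
$$

Thus $\Lambda_{ii}\leq0$. By (A.2),

$$
n\,\alpha'(\Omega-\Omega^L)\alpha\leq\alpha'\bar Z'\Lambda\bar Z\alpha+\sum_i\Lambda_{ii}\operatorname{var}(u_i'\alpha)\leq C\|\bar Z\|_F^2=o(n).
$$

Lemma 2 with $\rho=1$ completes the proof. ∎
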